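\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\def\E{\mathbf E}\def\P{\mathbf P}\def\H{\mathcal H}
\def\eps{\varepsilon}\def\Reg{\mathrm{Reg}}
\def\FoA{\textit{FoA}}\def\Split{\textit{Split}}

\title{Optimal Master Algorithms for Active Experts Problems\\ with Unknown Recovery Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, which regret guarantees a bandit master algorithm can offer when the environment reacts to its decisions for an unknown length of time. Regret is measured against the loss an expert would have incurred if followed from the start. (a) In an arbitrary environment with countably many experts, our master has regret $\tilde O(R+T/(wR)+T\sqrt{D/(wR)})$ to an expert of prior weight $w$. Here $R$ is a free parameter and $D$ is the unknown cost of handing control to that expert. (b) If the environment gradually forgets, a second mode of the master adapts to every forgetting curve at once. (c) Matching lower bounds show that these trade-offs are optimal. In particular, with $n$ experts and an adversary of memory $m$, the minimax regret $(mn)^{1/3}T^{2/3}$ is attainable without knowing $m$ for all $1\le m\le\sqrt{T/n}$, and this range cannot be extended. We also obtain a universal master algorithm with regret $\tilde O(T^{2/3}\sqrt{(1+D)/w})$.
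\end{abstract}

\section{Introduction}

A bandit master algorithm follows one of $n$ experts in each step and sees only its own loss. Against losses fixed in advance, its regret after $T$ steps can be kept to about $\sqrt{nT}$ \cite{ACFS02}. In an \emph{active experts problem}, the environment responds to the master's decisions. An expert may then need time to show its quality, for instance to regain an opponent's cooperation or to steer a system back to a good state.

De Farias and Megiddo \cite{FM06} therefore follow experts for periods of growing length. Poland and Hutter \cite{PH05} combine this idea with a worst-case bandit algorithm and countably many experts. They obtain regret $O(T^{9/10})$, with an additive term $w^{-22}$ for an expert of prior weight $w$. In their comparison, the expert starts each period from the history produced by the master.

Arora, Dekel and Tewari \cite{ADT12} study \emph{policy regret}, where the expert is followed from the beginning. Against an adversary of memory $m$, periods of a fixed length give policy regret $\tilde O(m\,n^{1/3}T^{2/3})$. If $m$ is known, tuning the length improves this to $\tilde O((mn)^{1/3}T^{2/3})$. The exponent $2/3$ is necessary \cite{CDS13,DDKP14}, and for switching costs even the logarithmic factor is now known \cite{Gan26}. These results leave open the difficulty that growing periods were meant to address: the master does not know how long an expert must be followed.

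In this paper we find the price of that ignorance. Let $D$ be the largest excess loss that an expert incurs on taking over from an arbitrary history. For a parameter $R\ge\sqrt T$, our master has policy regret
\begin{equation}\label{eq:intro}
\tilde O\Big(R+\frac{T}{wR}+T\sqrt{\frac{D}{wR}}\Big)
\end{equation}
to every expert, in every environment. Conversely, any master with regret $R$ to one expert against oblivious adversaries is subject to the matching lower bound for all other experts, for some choice of weights. For $D=0$ this is Lattimore's regret frontier \cite{Lat15}. For $D=1$ it shows that keeping the classical $\sqrt T$ guarantee forces regret of about $T^{3/4}$.

Secondly, we treat environments in which the effect of past decisions fades along an unknown curve. We give a master that is optimal for all curves simultaneously, among the masters with regret $R$ against oblivious adversaries. For memory $m$ its regret is
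\[
\tilde O\big(R+(mn)^{1/3}T^{2/3}+mnT/R\big).
\]
So not knowing $m$ costs only logarithmic factors up to $m=\sqrt{T/n}$, and polynomial factors beyond. To our knowledge, neither characterization was known.

We use several ideas from earlier work. The loss estimates are based on implicit exploration \cite{Neu15}. Random schedules on many time scales appear in nonstationary learning \cite{WL21}. Testing learners against each other is common in model selection \cite{PDG22}, which has regret frontiers of its own \cite{MZ21}. Negative regret pays for adaptation in \cite{ALNS17}, and Zhang \cite{Zha26} doubles a learning rate once enough credit has accumulated. Our lower bounds use the multi-scale random walk of \cite{DDKP14}. The new difficulty is that the learners need control for very different lengths of time, and that each of them alters the losses seen by the others.

Section \ref{sec:alg} describes the setting and the algorithm. Section \ref{sec:phase} contains the part of the analysis common to both results, which are then proven in Sections \ref{sec:general} and \ref{sec:fading}. Section \ref{sec:lower} gives the lower bounds and the universal master algorithm, and Section \ref{sec:disc} concludes.

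\section{The Algorithm}\label{sec:alg}

There are $n\in\mathbb N\cup\{\infty\}$ experts with prior weights $w^i>0$, $\sum_iw^i\le1$. At time $t=1,\dots,T$ the master follows an expert $I_t$ and observes a loss $\ell_t\in[0,1]$. The law of $\ell_t$ may depend in any way on $I_1,\dots,I_t$ and $\ell_1,\dots,\ell_{t-1}$. Whatever the experts observe or remember is regarded as part of the environment. The horizon $T$ is known, until Corollary \ref{cor:universal}.

Let $\lambda^i_t$ be the expected loss at time $t$ if expert $i$ is followed throughout. We write $\ell_{s:t}=\ell_s+\dots+\ell_t$, and likewise for other sequences. The regret to expert $i$ is
\[
\Reg^i=\E\ell_{1:T}-\lambda^i_{1:T}.
\]
An environment is \emph{oblivious} if $\ell_t=\lambda_t^{I_t}$ always holds. We set $\Lambda=\log_2(2T)$, and $x\lesssim y$ means $x\le Cy$ for a universal constant $C$.

\begin{Def}\label{def:rec}
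The \emph{recovery cost} $D^i$ is the least $D\ge0$ with the following property. For all $s\le t\le T$ and every history before $s$, following $i$ at times $s,\dots,t$ has conditional expected loss at most $\lambda^i_{s:t}+D$.
\end{Def}

This restricts nothing, since $D^i\le T$. In the prisoner's dilemma against Tit-for-Tat, the expert that always cooperates has $D^i\le1$.

\begin{Def}\label{def:curve}
A deterministic environment has the \emph{forgetting curve} $\varphi:\mathbb N\to[0,1]$ if $\varphi$ is nonincreasing and $|\ell_t-\lambda_t^{I_t}|\le\varphi(u)$ whenever $I_{t-u+1}=\dots=I_t$. We take $\varphi(u)=0$ for $u>T$ and put
\[
m(\eps)=\min\{u\ge1:\varphi(u)\le\eps\},\qquad D(\eps)=\sum_{u\ge1}(\varphi(u)-\eps)^+ .
\]
\end{Def}

Mixtures of such environments are covered by averaging. An adversary has \emph{memory} $m$ if $\ell_t$ is a function of $t$ and the last $m+1$ choices. It then has the curve that equals $1$ for $u\le m$ and $0$ afterwards.

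\medskip
Our master ``Follow or Audit'' (\FoA) runs several copies of the learner \Split\ in Figure \ref{fig:split}. This learner works in rounds. Each expert $k$ comes with an integer $\nu^k$ and is given control for a fraction $1/\nu^k$ of a round at a time.

\begin{figure}[t]
\centering\fbox{\begin{minipage}{0.92\linewidth}
Start with the uniform distribution $p$ on a finite set of experts.\\
In each round:\\
\hspace*{1em}Draw an expert from $p$, and let $\nu$ be its number.\\
\hspace*{1em}Cut the round into $\nu$ equal parts.\\
\hspace*{1em}In each part, follow a fresh draw from $p$ conditioned on $\{k:\nu^k=\nu\}$.\\
\hspace*{1em}For every $k$, let $x^k$ be the loss of the parts given to $k$, and set
\[
P^k=\sum_{k':\nu^{k'}=\nu^k}p^{k'},\qquad \bar p^k=\frac{p^k}{P^k},\qquad
\hat x^k=\frac{x^k}{p^k+\eta(\bar p^k+1/\nu^k)} .
\]
\hspace*{1em}Multiply each $p^k$ by $e^{-\eta\hat x^k}$ and normalize.
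\end{minipage}}
\caption{The learner \Split\ with learning rate $\eta$}\label{fig:split}
\end{figure}

\FoA\ has a \emph{general mode}, for which we set $K=1$, and a \emph{fading mode} for finite $n$, for which $K=n$. Its parameter $R$ satisfies $\sqrt{KT}\le R\le T$. It proceeds in phases $d=0,1,\dots$, each with a unit length $h_0$. Initially $h_0$ is the least power of two that is at least $R^2/(KT)$. It is multiplied by four after each phase. The \emph{budget} of phase $d$ is $R_d=\sqrt{Kh_0T}$, so that $R\le R_0\le\sqrt2R$ and $R_{d+1}=2R_d$.

Within a phase we count time from $1$. The \emph{levels} of the phase are the integers $j\ge1$ with $4^jh_0\le T$. For these and for $j=0$, put
\begin{equation}\label{eq:par}
h_j=2^jh_0,\qquad N_j=\frac{T}{4^jh_0},\qquad\text{so that}\qquad h_j\sqrt{KN_j}=R_d .
\end{equation}
A phase without levels will never be stopped. Hence $h_0\le2T$, $N_j\ge\frac12$ and $h_j\lesssim R_d$ in all phases.

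At the start of a phase we draw independent marks $\xi_t$, $t\in\mathbb Z$. Each equals the level $j$ with probability $\rho_j=N_j/(8T)$, and is $0$ otherwise. A mark $\xi_t=j\ge1$ opens the \emph{window} $[t,t+h_j-1]$ of level $j$. A window is \emph{clean} if it meets no other window of the same or a higher level. Clean windows are therefore disjoint. A clean window that starts within the phase is a \emph{run}.

Let $q_j$ be the probability that a clean window of level $j$ ends at a given time. It is an explicit finite product and does not depend on the time. A given window of level $j$ fails to be clean with probability at most $\sum_{j'\ge j}2h_{j'}\rho_{j'}\le\frac14$. So the exploration rate $\gamma_j=h_jq_j$ satisfies
\begin{equation}\label{eq:gamma}
2^{-j}/16\le\gamma_j\le2^{-j}/8 .
\end{equation}

Each $j\ge0$ has its own copy of \Split, called learner $j$, with $\eta=(KN_j)^{-1/2}$. For $j\ge1$, its rounds are the runs of level $j$. The rounds of learner $0$ are consecutive intervals of length $h_0$. Learner $0$ gives up control during runs and counts those steps as loss zero. The two modes differ as follows.

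\begin{itemize}
\item \emph{General mode.} Let $\nu^k$ be the least power of two that is at least $1/w^k$. Learner $j$ uses the experts with $\nu^k\le h_j$, of which there are at most $h_j$. (If there are none, it follows expert $1$.) It divides all losses by $h_j$.
\item \emph{Fading mode.} All learners use all experts, with $\nu^k=1$. Learner $0$ divides losses by $h_0$. A learner $j\ge1$ uses only the loss of the \emph{last step} of each run.
\end{itemize}

The \emph{report} $y_e\in[0,1]$ of a run ending at time $e$ is the loss that its learner records. Thus it is the average loss of the run in general mode, and the last loss in fading mode. Let $E_j(t)$ be the set of end times $e\le t$ of runs of level $j$. The master compares its own loss with the reports through
\[
G_j(t)=\gamma_j\ell_{1:t}-h_j\sum_{e\in E_j(t)}y_e .
\]
A large value indicates that longer periods would do better. Figure \ref{fig:foa} gives the algorithm. The universal constant $C_0$ is fixed in the proof of Lemma \ref{lem:phases}.

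\begin{figure}[t]
\centering\fbox{\begin{minipage}{0.92\linewidth}
For $d=0,1,2,\dots$\\
\hspace*{1em}Draw new marks and start new learners.\\
\hspace*{1em}For $t=1,2,\dots$\\
\hspace*{2em}If $t$ lies in a run of level $j$, follow learner $j$. Else follow learner $0$.\\
\hspace*{2em}If $G_j(t)>2C_0\Lambda^2R_d$ for some level $j$, stop the phase.\\
\hspace*{1em}Multiply $h_0$ by four.
\end{minipage}}
\caption{The master algorithm \FoA}\label{fig:foa}
\end{figure}

\section{Analysis of the Phases}\label{sec:phase}

Fix an expert $i$, a phase, and the history before that phase. Expectations are conditional on this history. We imagine the phase continued to the end of play with the test switched off. This agrees with the real phase until the latter stops. For a process $Y$ with $Y(0)=0$, let $Y^*\ge0$ be its maximum over this continuation. We set $\lambda_t^k=0$ outside it.

Let $z_e$ be the counterpart of the report for expert $i$. That is, $z_e=\lambda^i_{e-h_j+1:e}/h_j$ in general mode and $z_e=\lambda^i_e$ in fading mode. The actual regret and the regret reported at level $j$ are
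\[
X(t)=\ell_{1:t}-\lambda^i_{1:t},\qquad Z_j(t)=h_j\sum_{e\in E_j(t)}(y_e-z_e).
\]
The analysis rests on three relations, each valid up to an error of about $R_d$:
\begin{equation}\label{eq:diagram}
Z_j\lessapprox0,\qquad \gamma_jX\approx G_j+Z_j,\qquad X\lessapprox\sum\nolimits_jZ_j .
\end{equation}
The first holds if the runs of level $j$ are long enough for expert $i$. The second always holds. Together they show that the test stops a phase before it does much harm. The third holds once $h_0$ itself is long enough. The test may then still stop the phase, but only after the master has gained enough to pay for the next one.

\begin{Lemma}\label{lem:split}
$[Z_j\lessapprox0]$ Run \Split\ on $M$ experts whose numbers $\nu^k$ take $g$ distinct values. Suppose each of the $\nu$ parts of a round has loss in $[0,1/\nu]$. Let $u_{r,a}\ge0$ be constants such that, whenever part $a$ of round $r$ is given to $i$, its conditional expected loss is at most $u_{r,a}$. Let $x_r$ be the loss of round $r$ and $u_r=\sum_{a\le\nu^i}u_{r,a}$. Then for every $N$,
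\[
\E\max_{0\le N'\le N}\sum_{r\le N'}(x_r-u_r)\le\frac{1+\ln M}{\eta}+2\eta N\Big(g+\sum_k\frac1{\nu^k}\Big).
\]
Moreover, an update moves $p$ by at most $2\eta$ in $\|\cdot\|_1$.
\end{Lemma}

\begin{proof}
We may assume $u_{r,a}\le1/\nu^i$. Consider one round, given the past, and drop the indices $r$ and $i$. Put $\theta=\eta/(p+\eta\bar p+\eta/\nu)$ and $\beta=\eta/(P+\eta)$. We use convexity of the exponential and $e^y-1\le y/(1-y)$ for $0\le y<1$. Suppose the round is cut into $\nu$ parts, which has probability $P$. Then part $a$ contributes to $e^{\eta\hat x^i}=e^{\theta x^i}$ a factor with conditional expectation at most
\[
1+\bar p\,\nu u_a(e^{\theta/\nu}-1)\le\exp\Big(\frac{\bar p\,u_a\theta}{1-\theta/\nu}\Big)=e^{\beta u_a}.
\]
Therefore $\E e^{\eta\hat x^i}\le1+P(e^{\beta u}-1)\le1+Pu\beta/(1-\beta)=1+\eta u$. So $\exp(\eta\sum_r(\hat x^i_r-u_r))$ is a supermartingale. By Ville's inequality, the maximum of $\sum_r(\hat x_r^i-u_r)$ has expectation at most $1/\eta$.

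Next let $f=\eta^{-1}\sum_kp^k(1-e^{-\eta\hat x^k})$, so that $0\le f\le x\le1$. The update removes mass $\eta f$ before normalizing, which proves the last assertion. Comparing the total weight with the weight of $i$ gives $\sum_rf_r\le\sum_r\hat x^i_r+\eta^{-1}\ln M$ after any number of rounds. Finally,
\[
0\le x-f\le\sum_k\Big(\eta\big(\bar p^k+\tfrac1{\nu^k}\big)\frac{x^k}{p^k}+\frac\eta2\frac{(x^k)^2}{p^k}\Big).
\]
Now $x^k$ is at most the fraction of parts given to $k$. Hence $\E x^k\le p^k$ and $\E(x^k)^2\le p^k(\bar p^k+1/\nu^k)$. Since $\sum_k\bar p^k=g$, summing over the rounds completes the proof.
\end{proof}

We apply this lemma conditionally on all marks. In \FoA\ we have $M\le2T$, $g\lesssim\Lambda$ and $\sum_k1/\nu^k\le K$. Learner $j$ plays at most $2N_j$ rounds in expectation. So the bound of the lemma, averaged over the marks and multiplied by $h_j$, is
\begin{equation}\label{eq:learner}
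\lesssim\Lambda h_j\sqrt{KN_j}=\Lambda R_d .
\end{equation}

The next lemma says that the runs of one level form a fair sample of time, although longer windows displace them. It allows the sampled quantity to depend on a slowly changing learner, which is needed in Section \ref{sec:fading}. The proof uses martingale approximation and resampling, in the manner of \cite{Gor69,Wu05}.

\begin{Lemma}\label{lem:sample}
Fix a level $j$, and let $\omega_e$ indicate that a clean window of level $j$ ends at $e$. Let $(\H_s)$ be a filtration such that $\xi_s$ is $\H_s$-measurable and the later marks are independent of $\H_s$. Let $p_e$ be $\H_{e-1}$-measurable probability vectors, with $p_1$ deterministic and $\|p_{e+1}-p_e\|_1\le2\omega_e/\sqrt{N_j}$. Then for all deterministic vectors $v_e$ with $\|v_e\|_\infty\le2$,
\[
\E\max_{t\le T}\Big|\sum_{e=1}^t(\omega_e-q_j)\langle p_e,v_e\rangle\Big|\lesssim\Lambda\sqrt{N_j}.
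\]
\end{Lemma}

\begin{proof}
Let $H$ be twice the largest window length, so $H\le2\sqrt{h_0T}\le T$. The variable $\omega_e$ depends only on the marks in $(e-H,e]$. Thus $\omega_e-q_j=\sum_s\Delta_{e,s}$, where
\[
\Delta_{e,s}=\E[\omega_e|\H_s]-\E[\omega_e|\H_{s-1}]
\]
vanishes unless $e-H<s\le e$. Put $\delta_s=\sum_e|\Delta_{e,s}|$.

Replace $\xi_s$ by an independent copy $\xi_s'$, and call the new indicators $\omega'_e$. Then $\Delta_{e,s}=\E[\omega_e-\omega_e'|\H_s]$. Nothing changes unless $j'=\max(\xi_s,\xi'_s)\ge j$, and each such value $j'$ has probability at most $2\rho_{j'}$. A window of level $j$ whose status changes either contains $s$ or starts in $(s,s+h_{j'})$. In both cases it ends before $s+2h_{j'}$. Since clean windows are disjoint, at most two of the first kind change. The number of the second kind is at most the number of marks $j$ in $(s,s+h_{j'})$. This is binomial with mean at most $\rho_jh_{j'}$, and independent of $\H_s$ and $\xi'_s$. By Jensen's inequality, both
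\[
\E[\delta_s^2|\H_{s-1}]\qquad\text{and}\qquad
\E\Big[\sum_e|\Delta_{e,s}|\big(1+\rho_j(e-s)\big)\Big|\H_{s-1}\Big]
\]
are therefore
\begin{equation}\label{eq:infl}
\lesssim\sum_{j'\ge j}\rho_{j'}(1+\rho_jh_{j'})^2\lesssim\rho_j+\Lambda\rho_j^2h_0\lesssim\Lambda\rho_j .
\end{equation}
Here we used $\rho_{j'}h_{j'}^2=h_0/8$ and $\rho_jh_0\le1$.

Set $p_s=p_1$ for $s\le0$, and $v_e=0$ outside $[1,T]$. With $s>-H$ throughout, the sum in the lemma equals
\[
\sum_{s\le t}\sum_e\Delta_{e,s}\langle p_s,v_e\rangle
-\sum_{s\le t}\sum_{e>t}\Delta_{e,s}\langle p_s,v_e\rangle
+\sum_{e\le t}\sum_s\Delta_{e,s}\langle p_e-p_s,v_e\rangle .
\]
The first term is a martingale in $t$ with increments of size at most $2\delta_s$. By Doob's inequality, (\ref{eq:infl}) and $\rho_jT\le N_j$, its expected maximal size is $\lesssim\sqrt{\Lambda N_j}$.

The second term has size at most $2\sum_{t-H<s\le t}\delta_s$. Subtract from each $\delta_s$ its conditional mean. The means add up to $\lesssim\Lambda\rho_jH\lesssim\Lambda\sqrt{N_j}$. The remainder is a difference of two values of a martingale, to which Doob's inequality applies as before.

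For the third term, the number of clean windows of level $j$ ending in $[s,e)$ is at most one plus the number of marks $j$ in $(s,e]$. Hence
\[
\E\big[\|p_e-p_s\|_1\big|\H_s\big]\le2\big(1+\rho_j(e-s)\big)/\sqrt{N_j}.
\]
Since $\Delta_{e,s}$ is $\H_s$-measurable, (\ref{eq:infl}) bounds the expected sum of the absolute values of all summands by $\lesssim T\Lambda\rho_j/\sqrt{N_j}\le\Lambda\sqrt{N_j}$.
\end{proof}

\begin{Lemma}\label{lem:test}
$[\gamma_jX\approx G_j+Z_j]$ The process $M_j=G_j+Z_j-\gamma_jX$ satisfies $\E|M_j|^*\lesssim\Lambda R_d$.
\end{Lemma}

\begin{proof}
We have $M_j(t)=h_j\big(q_j\lambda^i_{1:t}-\sum_{e\in E_j(t)}z_e\big)$ and $|\lambda^i_{1:t}-z_{1:t}|\le h_j$. At most one clean window starts before the phase and ends within it. So $M_j(t)$ is within $2h_j$ of $h_j\sum_{e=1}^t(q_j-\omega_e)z_e$. Apply Lemma \ref{lem:sample} in dimension one, and use (\ref{eq:par}).
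\end{proof}

Call a phase \emph{sound at level $j$} if $\E Z_j^*\le C_1\Lambda R_d$. Call it \emph{sound} if it is sound at all its levels and $\E(X-\sum_jZ_j)^*\le C_1\Lambda^2R_d$. Here $C_1$ is a universal constant supplied by the next two sections. It does not depend on $C_0$, because these conditions concern the phase with the test switched off.

\begin{Lemma}\label{lem:phases}
Let $B$ be a nonincreasing function with $B(R)\le T/2$. Suppose that, after any history, phase $d$ is sound at each level $j$ with $2^jR_d\ge B(R_d)$, and is sound if $R_d\ge B(R_d)$. Then
\[
\Reg^i\lesssim\Lambda^2\Big(R+\sum_{d:\,R_d<B(R_d)}B(R_d)\Big).
\]
\end{Lemma}

\begin{proof}
Let $\tau$ be the last step of phase $d$, and $\Theta=2C_0\Lambda^2R_d$.

First let $R_d<B(R_d)$. Take the least $j$ with $2^jR_d\ge B(R_d)$. Then $j\ge1$ and $2^jR_d<2B(R_d)\le T$, so $j$ is a level. Since $G_j$ grows by at most one per step, $G_j(\tau)\le\Theta+1$. Lemma \ref{lem:test} and (\ref{eq:gamma}) give
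\[
\E X(\tau)\le\gamma_j^{-1}\big(\Theta+1+\E Z_j^*+\E|M_j|^*\big)\lesssim2^j\Lambda^2R_d\lesssim\Lambda^2B(R_d).
\]

Now let $R_d\ge B(R_d)$, and put $S=(X-\sum_jZ_j)^*+\sum_jZ_j^*$. Then $X(\tau)\le S$, and also $X(\tau)\le S+Z_j(\tau)$ for each $j$. If level $j$ stops the phase, then
\[
Z_j(\tau)=\gamma_jX(\tau)+M_j(\tau)-G_j(\tau)\le S+|M_j|^*-\Theta .
\]
So in all cases $X(\tau)\le2S+\sum_j|M_j|^*-\Theta\,\mathbf 1\{\text{the test stops the phase}\}$. There are at most $\Lambda$ levels. By soundness and Lemma \ref{lem:test}, we can fix $C_0$ such that $\E[2S+\sum_j|M_j|^*]\le C_0\Lambda^2R_d$.

Let $\pi_d$ be the probability that phase $d$ is reached. Since $\Theta=C_0\Lambda^2R_{d+1}$, this phase contributes at most
\[
C_0\Lambda^2(\pi_dR_d-\pi_{d+1}R_{d+1})
\]
to the regret. Let $d_0$ be the first index with $R_d\ge B(R_d)$. All later indices have this property too, so their contributions telescope to at most $C_0\Lambda^2R_{d_0}$. Finally, $R_{d_0}\le\sqrt2R$ if $d_0=0$, and $R_{d_0}<2B(R_{d_0-1})$ otherwise.
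\end{proof}

\section{Infinitely Many Experts and Arbitrary Environments}\label{sec:general}

In general mode, the reports account for the entire loss of the runs. The third relation in (\ref{eq:diagram}) is then just the regret bound of learner $0$.

\begin{Theorem}\label{th:general}
{\upshape[\FoA\ in an arbitrary environment]} Let $n$ be finite or infinite and $\sqrt T\le R\le T$. In every environment and for every expert $i$, \FoA\ in general mode satisfies
\[
\Reg^i\lesssim\Lambda^2\Big(R+\frac{T}{w^iR}+T\sqrt{\frac{D^i}{w^iR}}\Big).
\]
\end{Theorem}

\begin{proof}
Write $D=D^i$ and $\nu=\nu^i\le2/w^i$, and let $B(r)=\max\{\nu T/r,\,T\sqrt{D\nu/r}\}$. If $B(R)>T/2$, the assertion is trivial. By (\ref{eq:par}) with $K=1$, the condition $2^jR_d\ge B(R_d)$ is equivalent to
\begin{equation}\label{eq:cond}
\nu\le h_j\qquad\text{and}\qquad D\nu N_j\le R_d .
\end{equation}

Suppose (\ref{eq:cond}) holds for a level $j$. Then learner $j$ uses expert $i$. Each part of a run is an interval. By Definition \ref{def:rec}, Lemma \ref{lem:split} applies with $h_ju_{r,a}$ equal to $D$ plus the sum of $\lambda^i_t$ over the part. By (\ref{eq:learner}),
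\[
\E Z_j^*\lesssim\Lambda R_d+D\nu N_j\lesssim\Lambda R_d .
\]

If $R_d\ge B(R_d)$, then (\ref{eq:cond}) holds for all $j\ge0$. Cut each round of learner $0$ into $\nu$ parts and remove the runs. The expected number of runs is at most $\sum_{j\ge1}N_j\le N_0$, so in expectation at most $3\nu N_0$ intervals remain. Apply Definition \ref{def:rec} to each of them, and then Lemma \ref{lem:split}. This shows that the regret of learner $0$, summed over its own steps in completed rounds, has expected maximum $\lesssim\Lambda R_d+D\nu N_0\lesssim\Lambda R_d$. The process $X-\sum_jZ_j$ differs from this regret by at most one unfinished round and one unfinished run. Their lengths are $\lesssim R_d$. So the phase is sound.

Lemma \ref{lem:phases} now applies. Its sum is $\lesssim B(R)$, because $B(2r)\le B(r)/\sqrt2$.
\end{proof}

Only the recovery cost of expert $i$ enters the bound. The other experts may affect the environment for arbitrarily long.

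\section{Analysis for Fading Memory}\label{sec:fading}

Now let $2\le n\le T$, and let the environment have a forgetting curve $\varphi$. The master can then disregard the transient at the start of a run. This allows much shorter runs, but the disregarded losses are still suffered. We show that learner $j$ controls the regret on those steps as well, although it never looks at them.

\begin{Lemma}\label{lem:last}
{\upshape[whole run $\lessapprox$ last step]} Consider a level $j$ in fading mode. Define vectors $g_t$ and $v_e$ by $g_t^k=\lambda_t^k-\lambda_t^i$ and $v_e=g_{e-h_j+1:e}/h_j-g_e$. Let $A_e$ be the expert followed in the run ending at $e$. Then
\[
\E\max_t\sum_{e\in E_j(t)}v_e^{A_e}\lesssim\Lambda\sqrt{N_j}.
\]
\end{Lemma}

\begin{proof}
Let $p_e$ be the distribution of learner $j$ after the runs that end before $e$. Given all marks and the earlier play, $A_e$ has law $p_e$. By Doob's inequality, replacing $v_e^{A_e}$ by $\langle p_e,v_e\rangle$ changes the expected maximum by $\lesssim\sqrt{N_j}$. Up to one bounded term, the sum is then $\sum_{e=1}^t\omega_e\langle p_e,v_e\rangle$.

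Let $\H_s$ be generated by the marks up to time $s$ and all random coins of the learners. Suppose a run ends at time $e'$. The status of every window ending by $e'$ is determined by the marks up to $e'$. Every other window starting by $e'$ meets the run, and so is not clean. As the environment is deterministic, the whole play up to $e'$ is determined by $\H_{e'}$. Hence $p_e$ is $\H_{e-1}$-measurable. By Lemma \ref{lem:split}, $\|p_{e+1}-p_e\|_1\le2\omega_e/\sqrt{N_j}$. So Lemma \ref{lem:sample} lets us replace $\omega_e$ by $q_j$, at a cost of $\lesssim\Lambda\sqrt{N_j}$.

The partial sums of $v_e$ telescope, giving $\|v_{1:t}\|_\infty\le h_j$. Summation by parts yields
\[
q_j\Big|\sum_{e=1}^t\langle p_e,v_e\rangle\Big|\le q_jh_j\Big(1+\sum_{e=1}^{T}\|p_{e+1}-p_e\|_1\Big).
\]
The right-hand side has expectation $\lesssim\sqrt{N_j}$.
\end{proof}

For $\sqrt{nT}\le R\le T$, call $\eps$ \emph{admissible} if
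\begin{equation}\label{eq:adm}
\eps\ge R/T,\qquad n\,m(\eps)\le\eps R,\qquad n\,D(\eps)\le\eps^3T .
\end{equation}
The value $1$ is admissible, and so is every value above an admissible one. Let $\eps^*(\varphi,R)$ be the infimum of the admissible values.

\begin{Theorem}\label{th:fading}
{\upshape[\FoA\ against fading memory]} Let $\sqrt{nT}\le R\le T$. For every curve $\varphi$, every environment with this curve and every expert $i$, \FoA\ in fading mode satisfies
\[
\Reg^i\lesssim\Lambda^3\,T\,\eps^*(\varphi,R).
\]
\end{Theorem}

\begin{proof}
It suffices to show $\Reg^i\lesssim\Lambda^3\eps T$ for each admissible $\eps\le\frac12$. We verify the conditions of Lemma \ref{lem:phases} for the constant function $B=\eps T$.

Let $2^jR_d\ge\eps T$. Then $h_j=2^jR_d^2/(nT)\ge\eps R/n\ge m(\eps)$. So every report at level $j$ satisfies
\begin{equation}\label{eq:report}
|y_e-\lambda_e^{A_e}|\le\eps .
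\end{equation}
Apply Lemma \ref{lem:split} with $u_r=\lambda_e^i+\eps$ for the run ending at $e$. Since $h_jN_j=2^{-j}T$, we get $\E Z_j^*\lesssim\Lambda R_d+\eps h_jN_j\lesssim\Lambda R_d$.

Now let $R_d\ge\eps T$. Then the above holds for all levels, and
\[
D(\eps)N_0=D(\eps)\,nT^2/R_d^2\le(\eps T)^3/R_d^2\le R_d .
\]
If an expert $k$ is followed on an interval of length $h$, the loss exceeds the sum of $\lambda_t^k$ by at most $\eps h+D(\eps)$. As in Theorem \ref{th:general}, learner $0$ acts on at most $3N_0$ intervals in expectation. So its regret on its own steps has expected maximum $\lesssim\Lambda R_d+\eps T+D(\eps)N_0\lesssim\Lambda R_d$. By (\ref{eq:report}), a completed run of level $j$ ending at $e$ contributes to $X-\sum_jZ_j$ at most
\[
2\eps h_j+D(\eps)+h_jv_e^{A_e}.
\]
Summed over all runs, the first two terms have expectation at most $2\eps T+D(\eps)N_0\le3R_d$. By Lemma \ref{lem:last}, the sum of the last terms has expected maximum $\lesssim\Lambda R_d$ at each level. An unfinished round or run adds $\lesssim R_d$. So the phase is sound.

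The sum in Lemma \ref{lem:phases} has at most $\Lambda$ terms, and $R\le\eps T$.
\end{proof}

\section{Lower Bounds and a Universal Master Algorithm}\label{sec:lower}

All our lower bounds come from one construction. An expert appears slightly worse than expert $1$, but may turn out slightly better once it has been followed for long enough. Noise common to all experts forces the master to test this many times.

The noise is the walk of \cite{DDKP14}. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $W_0=0$ and $W_t=W_{t^-}+\zeta_t$, where the $\zeta_t$ are independent centered Gaussians with standard deviation $\sigma=1/(20\Lambda)$. Each $W_t$ is a sum of at most $\Lambda$ of them, so $\P[\max_t|W_t|>\frac18]\le1/T$. The intervals $(t^-,t]$ are distinct and dyadic, so each time lies in at most $\Lambda$ of them.

Let $\Gamma=6400\Lambda^3$. Fix a finite set $\mathcal I$ of experts other than $1$. For $i\in\mathcal I$, fix a gap $0<\eps_i\le\Gamma^{-1/2}$ and an integer $b_i\ge1$. All other gaps are zero. Let $\alpha_t$ be the number of consecutive steps, up to and including $t$, in which $I_t$ has been followed. We put $\alpha_t=\infty$ before the first switch. Fix also a function $\psi$ with values in $[0,\frac14]$ and $\psi(\infty)=0$. For $i\in\mathcal I$, \emph{environment $i$} has the losses
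\begin{equation}\label{eq:env}
\tfrac12+W_t+\eps_{I_t}+\psi(\alpha_t)-2\eps_i\chi^i_t,\qquad \chi_t^i=\mathbf 1\{I_t=i,\ \alpha_t\ge b_i\},
\end{equation}
clipped to $[0,1]$. \emph{Environment $0$} is the same without the last term. For fixed $W$, all these environments are deterministic.

\begin{Lemma}\label{lem:lower}
Suppose that, for every $W$, a master has regret at most $R\ge1$ to expert $1$ in environment $0$. Suppose also that for each $i\in\mathcal I$ we have $R\le\eps_iT/24$, and that the regret to $i$ in environment $i$ is at most $\eps_iT/24$ for every $W$. Then
\[
\sum_{i\in\mathcal I}\frac{1}{\eps_i^2}\Big(\eps_ib_i+\sum_{u<b_i}\psi(u)\Big)\le3\Gamma R .
\]
\end{Lemma}

\begin{proof}
Let $\P_0$ and $\P_i$ be the laws of the choices and the unclipped losses, with $W$ random. Clipping changes the averaged regret by at most $2$. Let $T_i$ be the number of steps given to $i$. The assumptions yield
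\[
\eps_i\E_0T_i\le3R\le\eps_iT/8\qquad\text{and}\qquad\eps_i\E_i[T-T_i]\le\eps_iT/8 .
\]
So the event $T_i\ge T/2$ has probability at most $\frac14$ under $\P_0$ and at least $\frac34$ under $\P_i$. By Pinsker's inequality, $\mathrm{KL}(\P_0\|\P_i)\ge\frac12$.

Given the past and $I_t$, the unclipped loss is Gaussian with variance $\sigma^2$ under both laws. The means differ by $2\eps_i(\chi^i_t-\chi^i_{t^-})$, where $\chi^i_0=0$. Let $Q_i$ be the number of maximal intervals on which $\chi^i=1$. Then $\chi^i$ changes at most $2Q_i$ times, so the means differ for at most $2\Lambda Q_i$ values of $t$. The chain rule gives
\[
\tfrac12\le\frac{2\eps_i^2}{\sigma^2}\,2\Lambda\,\E_0Q_i=\frac{\Gamma\eps_i^2}{4}\,\E_0Q_i .
\]
Since $\Gamma\eps_i^2\le1$, we get $\E_0Q_i-1\ge1/(\Gamma\eps_i^2)$. All but at most one of these intervals require a switch to $i$ and then $b_i$ steps with $i$. In environment $0$, each such visit adds at least $\eps_ib_i+\sum_{u<b_i}\psi(u)$ to the unclipped regret, and no step reduces it. This regret has expectation at most $3R$.
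\end{proof}

\begin{Theorem}\label{th:lowgen}
{\upshape[Optimality in arbitrary environments]} Suppose a master has regret at most $R\in[1,T]$ to expert $1$ in all oblivious environments. Let $r^i(D)$ be the maximum of $R$ and its worst regret to $i$ over the environments with $D^i\le D$. Then there are prior weights $w$ such that for all $i\ne1$ and all $D\ge0$,
\[
r^i(D)\gtrsim\Lambda^{-3}\min\Big\{T,\ R+\frac{T}{w^iR}+T\sqrt{\frac{D}{w^iR}}\Big\}.
\]
\end{Theorem}

\begin{proof}
For each pair $(i,D)$ with $i\neq1$, set $\eps=24r^i(D)/T$ and $b=1+\lfloor D/(2\eps)\rfloor$. If $\eps>\Gamma^{-1/2}$, the assertion holds for this pair whatever the weights. Let $x^i$ be the supremum of $b/\eps$ over the remaining values of $D$. It is zero if there are none, and we put $x^1=0$.

Choose finitely many experts and one remaining value of $D$ for each. Take $\psi=0$ in (\ref{eq:env}). Environment $0$ is then oblivious. In environment $i$ we have $D^i\le2\eps_i(b_i-1)\le D$, because clipping is $1$-Lipschitz. Lemma \ref{lem:lower} gives $\sum_ib_i/\eps_i\le3\Gamma R$. As the choices were arbitrary, $\sum_ix^i\le3\Gamma R$.

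Hence $w^i=x^i/(6\Gamma R)+2^{-i-1}$ are prior weights. Each remaining pair satisfies
\[
\max\Big\{\frac1\eps,\frac{D}{2\eps^2}\Big\}\le\frac b\eps\le6\Gamma w^iR .
\]
Solving for $\eps$ gives the assertion.
\end{proof}

For $R<\sqrt T$, the expression in this theorem is at least a constant times its value at $R=\sqrt T$. So the range of $R$ in Theorem \ref{th:general} loses nothing. For two experts, $R=\tilde O(\sqrt T)$ and $D=1$, we obtain the rate $T^{3/4}$ mentioned in the introduction.

\begin{Theorem}\label{th:lowfad}
{\upshape[Optimality for every forgetting curve]} Let $n\ge2$ and $\sqrt{nT}\le R\le T$. Suppose a master has regret at most $R$ to all experts in all oblivious environments. For a curve $\varphi$, let $R'$ be the maximum of $R$ and its worst regret over the environments with this curve. Then
\[
R'\gtrsim\Lambda^{-3}\,T\,\eps^*(\varphi,R).
\]
\end{Theorem}

\begin{proof}
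Let $\eps=24R'/T$. Since $\eps^*\le1$, we may assume $\eps\le\Gamma^{-1/2}$. Take $\mathcal I=\{2,\dots,n\}$, $\eps_i=\eps$ and $b_i=m(2\eps)$. We use two choices of $\psi$, namely $\psi=0$ and $\psi(u)=(\varphi(u)-2\eps)^+/4$. In both cases all environments have the curve $\varphi$. Indeed, $|\ell_t-\lambda_t^{I_t}|$ is zero if $\alpha_t\ge m(2\eps)$, and at most $2\eps+\psi(\alpha_t)\le\varphi(\alpha_t)$ otherwise.

For the first choice, environment $0$ is oblivious. Lemma \ref{lem:lower} and $n\le2(n-1)$ give $n\,m(2\eps)\le6\Gamma\eps R$. For the second choice, apply the lemma with $R'$ in place of $R$. This gives $n\,D(2\eps)\le24\Gamma\eps^2R'=\Gamma\eps^3T$. Since $m(\cdot)$ and $D(\cdot)$ are nonincreasing, $6\Gamma\eps$ is admissible.
\end{proof}

For $2\le n\le T$, every master has regret $\gtrsim\sqrt{nT}$ in some oblivious environment \cite{ACFS02}. Oblivious environments have every forgetting curve. So, given any master, let $R$ be the maximum of $\sqrt{nT}$ and its worst oblivious regret. By Theorems \ref{th:fading} and \ref{th:lowfad}, \FoA\ with this $R$ matches its worst-case regret for \emph{every} curve, up to logarithmic factors.

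\begin{Cor}\label{cor:memory}
Up to logarithmic factors, the best regret against adversaries of memory $m$, for masters whose worst oblivious regret is $R\in[\sqrt{nT},T]$, is
\[
\min\big\{T,\ R+(mn)^{1/3}T^{2/3}+mnT/R\big\}.
\]
\FoA\ attains it for all $m$ at once. In particular, again up to logarithmic factors:
\begin{itemize}
\item[(i)] One master has the minimax regret $(mn)^{1/3}T^{2/3}$ for all $1\le m\le(T/n)^{1/2}$.
\item[(ii)] Every master that is minimax for $m=1$ has regret at least $\min\{T,\,m\,n^{2/3}T^{1/3}\}$ for memory $m$.
\item[(iii)] One master has regret $\sqrt{nT}$ for $m=0$ and the minimax regret for all $1\le m\le(T/n)^{1/4}$.
\end{itemize}
\end{Cor}

\begin{proof}
For the curve of memory $m$ and $\eps<1$, we have $m(\eps)=m+1$ and $D(\eps)=(1-\eps)m$. By (\ref{eq:adm}) and $nT/R\le R$, the displayed expression equals $T\eps^*$ up to constants. For this curve, the environments in the proof of Theorem \ref{th:lowfad} depend only on $t$ and the last $m+1$ choices. Take $R=n^{1/3}T^{2/3}$ for (i) and (ii), and $R=\sqrt{nT}$ for (iii).
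\end{proof}

Finally we remove the knowledge of $T$. As in \cite{PH05}, we may take as experts all programs of a universal prefix machine, giving a program of length $L$ the weight $2^{-L}$.

\begin{Cor}\label{cor:universal}
For every countable expert class there is a master, not depending on $T$, such that in every environment, for all $i$ and $T$,
\[
\Reg^i\lesssim\Lambda^2\,T^{2/3}\sqrt{(1+D^i)/w^i}.
\]
For the universal class, the regret to any computable strategy with a program of length $L$ and recovery cost $D$ is $\lesssim\Lambda^2\,2^{L/2}\sqrt{1+D}\;T^{2/3}$.
\end{Cor}

\begin{proof}
Run \FoA\ in general mode on consecutive epochs of lengths $T'=1,2,4,\dots$, with $R=T'^{2/3}$. The proof of Theorem \ref{th:general} uses only that $\lambda^i$ is a fixed sequence in $[0,1]$ satisfying the inequality in Definition \ref{def:rec}. It therefore applies to each epoch, after any history. In the last epoch, set all losses after time $T$ to zero. The regret in an epoch is at most $T'$, and $\min\{T',T'^{1/3}/w^i\}\le T'^{2/3}/\sqrt{w^i}$. Summing over the epochs gives the assertion.
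\end{proof}

\section{Discussion}\label{sec:disc}

Given the prior, a single number determines an optimal master: the regret $R$ that one accepts when the environment turns out not to react. How much else is lost by a small $R$ depends on how the environment forgets. For example, let $n$ be fixed and $\varphi(u)=u^{-a}$ with $a>1$. By (\ref{eq:adm}), the minimax regret is about $T^{2/3}$. It can be combined with $\sqrt T$ regret against oblivious adversaries if and only if $a\ge2$.

Poland and Hutter point out that their dependence on the complexity of an expert is too large for practical use. Corollary \ref{cor:universal} has the factor $w^{-1/2}$, which is still exponential in the program length. Theorem \ref{th:lowgen} shows that this cannot be improved at the rate $T^{2/3}$ by any master that treats experts as black boxes. Further progress must use structure shared between experts. Like theirs, our universal master is computable only if the running time of the experts is limited.

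Some questions remain. Our bounds hold in expectation, and we have not optimized the logarithmic factors. Theorem \ref{th:lowgen} says nothing about the one distinguished expert. Theorem \ref{th:fading} treats finitely many experts on an equal footing, and we do not know the corresponding frontier for arbitrary priors.

\end{document}
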